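# Cancellation and the Complexity of the Sign of the Shapley Value in Conjunctive Queries with Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a relation occurs both positively and negatively in a conjunctive query, a fact can help the query in one coalition and hurt it in another. Reshef, Kimelfeld and Livshits showed that if there is no such relation, that is, if the query is *polarity consistent*, then the sign of the Shapley value of a fact can be found in polynomial time. We show that, on a large class of queries, this result has no nontrivial extension. The class consists of the satisfiable, constant-free, positively connected queries in which no atom repeats a variable and negation is guarded on the relations of mixed polarity. For every such query that is not polarity consistent, deciding whether the Shapley value is positive is polynomial-time Turing equivalent to computing it exactly. Hence, so is approximating it within any factor.

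For satisfiable, constant-free, positively connected queries whose self-joins are unary, we obtain a dichotomy: the sign is tractable if the query is polarity consistent, and #P-hard otherwise. The hard side contains a three-atom query for which relevance is tractable. Unless the polynomial hierarchy collapses, its Shapley value has no polynomial-time multiplicative approximation even with an NP oracle.

## 1 Introduction

The Shapley value measures how much a database fact contributes to a query answer. In the framework of Livshits et al. [9], the *exogenous* facts are given, the *endogenous* facts arrive in random order, and each receives the expected change in the answer caused by its arrival. With negation, the change can go either way. Consider the query that asks whether an installed software package has an unmet dependency:

$$q_{\mathrm{dep}}() \text{ :- } \mathrm{Installed}(x),\ \mathrm{Requires}(x,y),\ \neg\mathrm{Installed}(y).$$

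Installing a package may create an unmet dependency, or it may repair one. The sign of its Shapley value tells us which effect prevails. Every multiplicative approximation, however coarse, must determine this sign.

Reshef, Kimelfeld and Livshits [11] studied the Shapley value for conjunctive queries with safe negation (CQ¬s). They classified exact computation in the absence of self-joins. They showed that nonzero values can be exponentially small, so that sampling does not give a multiplicative approximation. They also exhibited a query for which approximation is NP-hard, because it is NP-hard to decide whether a fact is *relevant*, meaning that it ever changes the answer. On the positive side, they gave a polynomial-time zero test for polarity-consistent queries, which yields the sign. They asked whether approximation can be hard when relevance is tractable.

Their lower bound concerns facts whose marginal contributions all have the same sign. The same is true of the later lower bounds for regular path queries [8]. For such facts, the Shapley value is a #P function up to a known factor, so it has a randomized approximation scheme with an NP oracle [12]. Recent work on negation [3] studies other responsibility measures. Here we keep the measure of [11] and study facts whose contributions cancel.

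Our main result (Theorem 3.1) applies to satisfiable, constant-free, positively connected CQ¬s in which no atom repeats a variable and the negated atoms over relations of mixed polarity are guarded. Self-joins and arities are unrestricted. **If such a query is not polarity consistent, then the sign of the Shapley value is as hard as the exact value.** Within this class, the positive result of [11] therefore extends only to queries for which the value itself is tractable. The proof needs no classification of exact computation. It also covers unions that satisfy a semantic condition (Theorem 3.2).

We then derive #P-hardness for concrete queries, including a dichotomy for satisfiable, constant-free, positively connected queries with unary self-joins (Theorem 4.1). For $q_{\mathrm{dep}}$, relevance is tractable while the sign is #P-hard. This answers the question above in a form that rules out every approximation ratio and every oracle from the polynomial hierarchy, unless the hierarchy collapses.

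Two earlier ideas underlie the reduction. One is to extract counts from *exact* Shapley values by adding gadgets to the database [9, 2]. The other is the method of Goldberg and Jerrum [7], also used in [5], which extracts a count from *signs* by binary search over an edge weight, implemented by increasingly precise gadgets. In a related direction, comparing two power indices in weighted voting games is PP-complete [4].

In our setting there is no edge weight to tune. With arbitrary self-joins, attaching a gadget to the input may create unintended matches, so we only add disjoint components. Moreover, the Shapley value is an integral of a polynomial, so all the unknown coefficients enter every oracle answer. We show that the necessary gadgets exist unless exact computation is already easy, and that the signs they produce determine the whole polynomial.

Section 2 gives the definitions. Section 3 proves the equivalence, and Section 4 draws the consequences for approximation. The analytic part of the reduction is in the Appendix.

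## 2 Preliminaries

### Databases and Queries

We fix a finite schema of relations of positive arity. An *instance* is a finite set of facts. A *database* $D$ is an instance partitioned into exogenous facts $D_{\mathsf x}$ and endogenous facts $D_{\mathsf n}$.

A CQ¬ is a nonempty, existentially quantified conjunction of atoms and negated atoms in which every variable occurs in a positive atom. A UCQ¬ is a finite disjunction of CQ¬s. A *match* in an instance $H$ is an assignment that sends all the positive atoms of some disjunct into $H$, and none of its negated atoms. We write $q(H)=1$ if there is a match. Otherwise $q(H)=0$, and we call $H$ *free*. The empty instance is free.

A CQ¬ is *positively connected* if every two variables are joined by a chain of positive atoms. It is *hierarchical* if, for every two variables, the sets of atoms containing them are nested or disjoint. A relation is *active* if it occurs in a positive atom of $q$, and *mixed* if it also occurs in a negated atom. A fact is active if its relation is. The query is *polarity consistent* if no relation is mixed. A negated atom is *guarded* [1] if one positive atom of the same disjunct contains all its variables.

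**Definition 2.1.** A UCQ¬ is *admissible* if it has no constants, each disjunct is positively connected, and each negated atom over a mixed relation is guarded.

The first two conditions are those of [11, Theorem 5.1]. The third holds automatically if all the mixed relations are unary.

### The Shapley Value

Let $n=|D_{\mathsf n}|$ and $f\in D_{\mathsf n}$. The *marginal contribution* of $f$ to $E\subseteq D_{\mathsf n}\setminus\{f\}$ is

$$\partial_f(E)=q(D_{\mathsf x}\cup E\cup\{f\})-q(D_{\mathsf x}\cup E).$$

The value $\mathrm{Shapley}(D,q,f)$ is the expectation of $\partial_f(E)$, where $E$ is the set of predecessors of $f$ in a uniformly random permutation of $D_{\mathsf n}$. The fact $f$ is *relevant* if some $\partial_f(E)$ is nonzero.

For a fixed $q$, the problem $\mathrm{Exact}(q)$ is to compute $\mathrm{Shapley}(D,q,f)$ from $D$ and $f$. The problem $\mathrm{Sign}(q)$ is to decide whether this value is positive. Reductions are polynomial-time Turing reductions unless stated otherwise.

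We use three polynomials. With $t=p/(1-p)$, let

$$Z_D(t)=\sum_{E\subseteq D_{\mathsf n}:\ D_{\mathsf x}\cup E\text{ free}}t^{|E|},\qquad U_D(p)=(1-p)^nZ_D(t),$$

$$\Delta_{D,f}(p)=\sum_{E\subseteq D_{\mathsf n}\setminus\{f\}}\partial_f(E)\,p^{|E|}(1-p)^{n-1-|E|}.$$

Thus $U_D(p)$ is the probability that $q$ is false when each endogenous fact is kept independently with probability $p$. We say that $D$ *realizes* $U_D$.

Let $D-f$ be obtained by deleting $f$, and $D+f$ by making $f$ exogenous. Integrating term by term gives Owen's formula [10]:

$$\mathrm{Shapley}(D,q,f)=\int_0^1\Delta_{D,f}(p)\,dp,\qquad \Delta_{D,f}=U_{D-f}-U_{D+f}.\tag{1}$$

Write $D\sqcup D'$ for the union of copies of $D$ and $D'$ with disjoint sets of constants. If $q$ is admissible, every match stays within one part. Hence

$$U_{D\sqcup D'}=U_DU_{D'},\qquad \Delta_{D\sqcup D',f}=\Delta_{D,f}\,U_{D'}\quad\text{for }f\in D_{\mathsf n}.\tag{2}$$

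**Definition 2.2.** A *crossing* of $q$ is a pair $(D,f)$ such that $\Delta_{D,f}$ takes both positive and negative values on $(0,1)$.

**Example 2.3.** For $q_{\mathrm{dep}}$, take the exogenous facts $\mathrm{Requires}(a,b)$ and $\mathrm{Requires}(b,a)$, and the endogenous facts $f=\mathrm{Installed}(a)$ and $\mathrm{Installed}(b)$. Then $\Delta_{D,f}=1-2p$, so $(D,f)$ is a crossing. ∎

If $q$ has a crossing, then $p$ and $1-p$ are realizable with one endogenous fact each. Choose $E$ with $\partial_f(E)=-1$ or $\partial_f(E)=1$, respectively, make $E$ exogenous, and delete the other endogenous facts except $f$.

## 3 The Sign versus the Exact Value

This section proves the following theorem.

**Theorem 3.1.** *Let $q$ be a satisfiable admissible CQ¬ in which no atom repeats a variable. If $q$ is polarity consistent, then $\mathrm{Sign}(q)$ is solvable in polynomial time. Otherwise, $\mathrm{Sign}(q)$ and $\mathrm{Exact}(q)$ reduce to each other.*

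The first assertion is due to [11, Section 5.2]. For a polarity-consistent CQ¬, they decide in polynomial time whether the value is zero, and the relation of the fact determines the sign of a nonzero value. We derive the second assertion from a more general statement.

**Theorem 3.2.** *If an admissible UCQ¬ $q$ has a crossing, then $\mathrm{Exact}(q)$ reduces to $\mathrm{Sign}(q)$.*

We first find a crossing, and then a family of gadgets. With these, the oracle yields $Z_D$ up to a scalar factor. Finally, we determine the factor.

### 3.1 Finding a Crossing

**Lemma 3.3.** *Let $q$ be a satisfiable admissible CQ¬ with a mixed relation $R$. If (a) no atom of $q$ repeats a variable, or (b) $R$ is unary, then $q$ has a crossing.*

*Proof.* Let $q$ have $k$ variables. In case (a), let $D$ consist of all active facts whose entries are distinct elements of $\{1,\dots,k\}$. In case (b), take all active facts over $\{1,\dots,k\}$. Every fact is endogenous. Call a subset of $D$ a *model* if it satisfies $q$.

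Since $q$ is satisfiable, no atom occurs both positively and negated. An injective assignment therefore maps the positive atoms onto a model.

Every model contains an $R$-fact. Every model also omits an $R$-fact of $D$, namely the image of a negated $R$-atom under a match. In case (a), this image belongs to $D$ because the match is injective on the variables of the guard.

Fix an $R$-fact $f\in D$. The permutations of $\{1,\dots,k\}$ preserve models and act transitively on the $R$-facts of $D$. Hence some model of minimum size $m$ contains $f$, and some model of maximum size $m'$ omits $f$.

For $|E|<m-1$ we have $\partial_f(E)=0$. For $|E|=m-1$ we have $\partial_f(E)\ge0$, with strict inequality at least once. So $\Delta_{D,f}$ is positive near $0$. Likewise, $\partial_f(E)=0$ for $|E|>m'$, and $\partial_f(E)\le0$ for $|E|=m'$, with strict inequality at least once. So $\Delta_{D,f}$ is negative near $1$. ∎

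### 3.2 Finding Gadgets

The next lemma provides pairs of realizable polynomials whose ratio is exponentially close to $1$ at each fixed $p\in(0,1)$.

**Lemma 3.4.** *For every admissible UCQ¬ $q$, at least one of the following holds.*

1. *The polynomial $U_D$ can be computed from $D$ in polynomial time.*
2. *There are integers $u,v\ge0$ and $d\ge1$ such that, with $A=p^d+(1-p)^d$, the polynomials*
$$A^j\qquad\text{and}\qquad\Gamma_j=p^u(1-p)^vA^j+p^v(1-p)^{u+dj}$$
*are realized by databases that have $O(j)$ endogenous facts and can be built in time polynomial in $j$.*

*Proof.* Two operations preserve freeness: adding inactive facts, and deleting all the facts that mention a given constant. The second uses the safety of negation.

A *petal* at a constant $c$ is a finite set $\tau$ of facts that all mention $c$. A *context* for $c$ is a free instance that does not mention $c$. The petal is *sensitive* if there are contexts $\sigma,\sigma'$ such that $\sigma\cup\tau$ is free and $\sigma'\cup\tau$ is not. Sensitivity is invariant under renaming constants.

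*Case 1: no petal is sensitive.* Split an instance $H$ into the facts that mention $c$ and the rest. Then $H$ is free if and only if both parts are. Indeed, if the rest is not free, neither is $H$. If the rest is free, we compare it with the empty context.

Group the facts into *blocks* according to their sets of constants. By repeated splitting, an instance is free if and only if all its blocks are. Hence $U_D$ is the product of the polynomials of the blocks of $D$. Blocks have bounded size, so the first alternative holds.

*Case 2: some petal is sensitive.* Choose a sensitive petal $\tau$, at $c$, of minimum size. It is nonempty. Choose witnessing contexts $\sigma,\sigma'$ with the smallest symmetric difference. No other set between $\sigma\cap\sigma'$ and $\sigma\cup\sigma'$ is free, since it would form a closer witnessing pair with $\sigma$ or with $\sigma'$.

Let $\tau'$ be maximal among the proper subsets of $\tau$ for which $\sigma\cup\tau'$ is free. No proper subset of $\tau$ is sensitive. Therefore $\tau'$ is free together with every context, and a set strictly between $\tau'$ and $\tau$ is free together with none. Put

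$$u=|\sigma\setminus\sigma'|,\qquad v=|\sigma'\setminus\sigma|,\qquad d=|\tau\setminus\tau'|.$$

Take fresh constants $c_1,\dots,c_j$. Obtain $\tau_i$ and $\tau'_i$ by replacing $c$ with $c_i$. Let $X$ consist of all inactive facts that mention at least two distinct $c_i$ and use only constants of $\sigma\cup\sigma'\cup\tau_1\cup\dots\cup\tau_j$. Define a database as follows.

- The exogenous facts are those of $\sigma\cap\sigma'$, of $X$, and of the sets $\tau'_i$.
- The endogenous facts are those of $\sigma\mathbin\triangle\sigma'$ and of the sets $\tau_i\setminus\tau'_i$.

A choice of endogenous facts gives an instance $\sigma''\cup\tau''_1\cup\dots\cup\tau''_j\cup X$, where $\sigma\cap\sigma'\subseteq\sigma''\subseteq\sigma\cup\sigma'$ and $\tau_i'\subseteq\tau_i''\subseteq\tau_i$. We claim that it is free exactly when

- $\sigma''=\sigma$ and every $\tau''_i$ is $\tau_i$ or $\tau'_i$; or
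- $\sigma''=\sigma'$ and every $\tau''_i$ is $\tau'_i$.

For necessity, delete all the constants $c_i$, or all but one. This removes $X$ and shows that $\sigma''$ and every $\sigma''\cup\tau''_i$ are free. Our choices leave only the listed possibilities.

For sufficiency, let $H$ consist of $\sigma''$, the sets $\tau''_i$ that equal $\tau_i$, and the facts of $X$ that mention none of the other $c_i$. If no $\tau''_i$ equals $\tau_i$, then $H=\sigma''$ is free. Otherwise $\sigma''=\sigma$. Suppose that $h$ is a match in $H$, and let $\pi$ send every $c_i$ to $c$. Then $\pi\circ h$ maps the positive atoms into the free instance $\sigma\cup\tau$, so it also maps some negated atom $\alpha$ into that instance.

The fact $h(\alpha)$ mentions at most one $c_i$. If its relation is inactive, this holds because $h(\alpha)\notin H$ implies $h(\alpha)\notin X$. If it is active, then $\alpha$ is guarded, and no active fact of $H$ mentions two distinct $c_i$. Consequently $h(\alpha)$ lies in $\sigma$ or in one of the sets $\tau_i\subseteq H$, a contradiction. So $H$ is free.

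Now add the remaining petals $\tau'_i$ one at a time. The current instance is always a context for $c_i$, so it stays free. Finally, add the rest of $X$. This proves the claim.

By the claim, the database realizes $\Gamma_j$. If we make $\sigma$ exogenous and delete $\sigma'\setminus\sigma$, it realizes $A^j$. ∎

For $q_{\mathrm{dep}}$, one such gadget consists of the endogenous facts $\mathrm{Installed}(a)$ and $\mathrm{Requires}(a,c_i)$ for $i\le j$. It realizes $\Gamma_j=(1-p)+p(1-p)^j$.

### 3.3 Recovering the Counts

**Lemma 3.5.** *Let $q$ be an admissible UCQ¬ that has a crossing and satisfies the second alternative of Lemma 3.4. Given a database $G$ and an oracle for $\mathrm{Sign}(q)$, one can in polynomial time decide whether $Z_G=0$ and, if it is not, compute $Z_G/Z_G(1)$.*

The full proof is in the Appendix. In outline, we place $G$ next to a fixed crossing. Copies of the databases for $p$ and $1-p$, a device from the proof of [11, Theorem 5.1], concentrate the integral (1) near a point where the sign changes. We add gadgets of increasing precision until the positive and negative parts of the integral almost cancel. Each such balance is an approximate linear equation in the coefficients of $Z_G$. We obtain further equations by removing one gadget and restoring the balance with finer ones. The main work is to show that these equations determine $Z_G$ up to a scalar.

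These equations are homogeneous, so the scalar needs a separate argument.

**Lemma 3.6.** *Under the hypotheses of Lemma 3.5, $Z_D$ can be computed in polynomial time with an oracle for $\mathrm{Sign}(q)$.*

*Proof.* If $D$ has no active fact, then $Z_D=(1+t)^{|D_{\mathsf n}|}$. Otherwise, let $Y$ be maximal under inclusion among the sets of constants of active facts of $D$. Let $B$ consist of the active facts of $D$ whose set of constants is $Y$. The size of $B$ is bounded.

If $H\subseteq D$ is free, then so is $H\setminus B$. Otherwise, a match in $H\setminus B$ would send a negated atom into $B$. This atom is guarded, and its guard would be sent to an active fact of $H\setminus B$ that mentions all of $Y$. By the choice of $Y$ and $B$, there is no such fact.

Compute $Z_{D\setminus B}$ recursively. For $F\subseteq B$, let $Z^F$ be the polynomial of $D\setminus B$ with $F$ added as exogenous facts. By the previous paragraph, $Z^F\le Z_{D\setminus B}$ coefficientwise. In particular, if $Z_{D\setminus B}=0$ then $Z_D=0$.

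Otherwise, write $B_{\mathsf x}=B\cap D_{\mathsf x}$ and $B_{\mathsf n}=B\cap D_{\mathsf n}$. For $S\subseteq B_{\mathsf x}$, let $D_S$ be $D\setminus B$ with $S\cup B_{\mathsf n}$ added as endogenous facts. Then

$$Z_{D_S}=\sum_{F\subseteq S\cup B_{\mathsf n}}t^{|F|}Z^F.$$

The lowest-order term of this sum is that of $Z^\emptyset=Z_{D\setminus B}$, which is known. So Lemma 3.5 determines $Z_{D_S}$ exactly. Inclusion–exclusion gives

$$t^{|B_{\mathsf x}|}Z_D=\sum_{S\subseteq B_{\mathsf x}}(-1)^{|B_{\mathsf x}\setminus S|}Z_{D_S}.$$

There are at most $|D|$ levels of recursion, each with one recursive call and boundedly many uses of Lemma 3.5. ∎

*Proof of Theorems 3.2 and 3.1.* By (1), it suffices to compute $U_D$ for every database $D$. Under the first alternative of Lemma 3.4, this needs no oracle. Under the second, we use Lemma 3.6. This proves Theorem 3.2. Together with Lemma 3.3(a), it gives the second assertion of Theorem 3.1, whose other direction is immediate. ∎

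## 4 Hardness of Approximation

We now apply the equivalence to queries for which exact computation is hard.

**Theorem 4.1.** *Let $q$ be a satisfiable, constant-free, positively connected CQ¬ in which only unary relations occur more than once. If $q$ is polarity consistent, then $\mathrm{Sign}(q)$ is solvable in polynomial time. Otherwise, it is #P-hard.*

We use [11, Theorem 3.1], by which $\mathrm{Exact}(q)$ is #P-hard for every non-hierarchical CQ¬ without self-joins. The standard device of tagging constants with variables extends this as follows.

**Lemma 4.2.** *Let $q$ be a satisfiable, constant-free, non-hierarchical CQ¬. If every variable occurs in a positive atom whose relation occurs only once in $q$, then $\mathrm{Exact}(q)$ is #P-hard.*

*Proof.* Remove duplicate atoms. Obtain $q^\circ$ by giving each atom $\alpha$ its own relation symbol, and call the resulting atom $\alpha^\circ$. Then $\mathrm{Exact}(q^\circ)$ is #P-hard.

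In an input for $q^\circ$, a fact that is not of the form $h(\alpha^\circ)$ has value zero and can be deleted without affecting the others. Replace each remaining fact $h(\alpha^\circ)$ with $h'(\alpha)$, where $h'(z)=(h(z),z)$, and keep its exogenous or endogenous status. Distinct atoms over the same relation have distinct tuples of variables, since $q$ is satisfiable and has no duplicates. So the tags identify the atom from which a fact came.

The atoms whose relations occur only once force every match to send each variable $z$ to a constant tagged $z$. Hence a set of old facts satisfies $q^\circ$ if and only if its image satisfies $q$, and the Shapley values agree. ∎

*Proof of Theorem 4.1.* The tractable case is again from [11]. In the other case, $q$ contains atoms $R(x)$ and $\neg R(y)$, with $x\ne y$ by satisfiability. The query is admissible, and it has a crossing by Lemma 3.3(b).

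Suppose that $q$ is hierarchical, and take a variable $z$ whose set of atoms is maximal. The set of variables whose atoms all contain $z$ is closed under sharing an atom. By connectivity, $z$ occurs in every atom, so $x=z=y$, a contradiction. Thus $q$ is not hierarchical.

By positive connectivity, every variable occurs in a positive atom of arity at least two, whose relation occurs only once. Lemma 4.2 and Theorem 3.2 complete the proof. ∎

**Corollary 4.3.** *Let $q$ be on the hard side of Theorem 4.1. Unless the polynomial hierarchy collapses, no bounded-error randomized polynomial-time algorithm approximates $\mathrm{Shapley}(D,q,f)$ within any multiplicative factor, even with an oracle from the polynomial hierarchy.*

*Proof.* Such an algorithm decides $\mathrm{Sign}(q)$. With a $\Sigma_k^p$ oracle, it gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}^{\Sigma_k^p}\subseteq\Sigma_{k+2}^p$. By Toda's theorem [13], $\mathrm P^{\#\mathrm P}$ contains the hierarchy. ∎

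This applies to $q_{\mathrm{dep}}$, for which relevance is easy.

**Proposition 4.4.** *If every disjunct of a UCQ¬ has at most one negated atom, then relevance is decidable in polynomial time.*

*Proof.* A fact $f$ is relevant if and only if, for some $E$ and some assignment $h$, one of $D_{\mathsf x}\cup E$ and $D_{\mathsf x}\cup E\cup\{f\}$ is free and $h$ is a match in the other. Try both options and every $h$. As a condition on $E$, freeness is a Horn formula with one clause per disjunct and assignment. That $h$ is a match is a conjunction of unit clauses. So polynomially many Horn satisfiability tests suffice. ∎

Cancellation also affects the zero test. For the query

$$q_{RST\neg R}()\text{ :- }T(z),\neg R(x),\neg R(y),R(z),R(w),S(x,y,z,w),$$

deciding whether a $T$-fact has a nonzero value is NP-complete [11, Section 5.2]. For $R$-facts, a direct construction gives more. Recall that $\mathrm{C}_{=}\mathrm P$ and PP consist of the problems of testing whether a difference of two #P functions is zero and positive, respectively [6].

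**Proposition 4.5.** *For $R$-facts $f$, deciding whether $\mathrm{Shapley}(D,q_{RST\neg R},f)$ is zero is $\mathrm{C}_{=}\mathrm P$-complete, and deciding whether it is positive is PP-complete, both under many-one reductions.*

*Proof.* The value times $|D_{\mathsf n}|!$ is a difference of two #P functions, which gives membership. By the parsimonious Cook–Levin theorem, it suffices for hardness to compare the numbers of satisfying assignments of two 3CNF formulas $\varphi_0,\varphi_1$ over the same $m$ variables.

Add an exogenous $T$-fact for every constant. An exogenous fact $S(a,b,c,d)$ then imposes the clause $R(a)\vee R(b)\vee\neg R(c)\vee\neg R(d)$ on the free instances. Shorter clauses are obtained with one constant that has no $R$-fact and one that has an exogenous $R$-fact.

The endogenous facts are a fact $R(\ell)$ for each of the $2m$ literals and one more $R$-fact $f$. For each complementary pair, impose $R(\ell)\vee R(\bar\ell)$ and $\neg R(\ell)\vee\neg R(\bar\ell)$. For a clause $\ell_1\vee\ell_2\vee\ell_3$, impose

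- $f\vee R(\ell_1)\vee\neg R(\bar\ell_2)\vee\neg R(\bar\ell_3)$ if it belongs to $\varphi_0$;
- $R(\ell_1)\vee R(\ell_2)\vee\neg R(\bar\ell_3)\vee\neg f$ if it belongs to $\varphi_1$.

By (1), $\Delta_{D,f}=(\#\varphi_0-\#\varphi_1)\,p^m(1-p)^m$. ∎

### Remarks

Two examples show limits of Theorem 3.1, assuming that #P-hard problems are intractable.

First, repeated variables cannot simply be allowed. The query $R(x,x),S(x,y),T(y),\neg R(x,y)$ is admissible and not polarity consistent, and exact computation is hard by Lemma 4.2. However, every match has $x\ne y$. So facts $R(a,a)$ contribute only positively, and the other $R$-facts only negatively. Proposition 4.4 therefore gives the sign.

Second, for unions, a mixed relation cannot replace the crossing in Theorem 3.2. Consider

$$\big(F(x),G(x)\big)\ \vee\ \big(\neg F(x),H(x)\big)\ \vee\ \big(R(x),S(x,y),T(y)\big).$$

Exact computation is hard because of the last disjunct. For facts outside $F$, Proposition 4.4 gives the sign. For $f=F(a)$, we have $\Delta_{D,f}=(p_G-p_H)U_{D'}$. Here $p_G,p_H\in\{0,p,1\}$ are the probabilities of $G(a)$ and $H(a)$, and $D'$ omits these three facts. Whether $U_{D'}=0$ is a Horn satisfiability test, so this sign is tractable too.

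## 5 Concluding Remarks

For satisfiable admissible CQ¬s without repeated variables in an atom, polarity consistency is the only reason why the sign of the Shapley value can be easier than the value. A single mixed relation makes every multiplicative approximation as hard as exact computation.

We do not know whether Theorem 3.1 holds without guardedness, which is used in Lemmas 3.3, 3.4 and 3.6, or without connectivity. Our reduction also uses exogenous facts, so it does not address databases that have none. Finally, we leave open the complexity of deciding whether the Shapley value is zero for $q_{\mathrm{dep}}$.

## A Details for Section 3

**Lemma 3.5 (restated).** *Let $q$ be an admissible UCQ¬ that has a crossing and satisfies the second alternative of Lemma 3.4. Given a database $G$ and an oracle for $\mathrm{Sign}(q)$, one can in polynomial time decide whether $Z_G=0$ and, if it is not, compute $Z_G/Z_G(1)$.*

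*Proof.* Let $n=|G_{\mathsf n}|$, and write

$$U=U_G=\sum_{k=0}^nN_k\,p^k(1-p)^{n-k},\qquad N=\sum_kN_k\le2^n.$$

We must decide whether $N=0$ and, if not, find the fractions $N_k/N$. All constants below depend only on $q$. We assume that $n$ exceeds a sufficiently large constant, since otherwise we can enumerate the subsets of $G_{\mathsf n}$.

**Step 1: Fixing the constants.** Take a crossing $(D_0,f_0)$ and a point $p_0\in(0,1)$ where $\Delta_{D_0,f_0}$ changes sign. Choose $C=\pm\Delta_{D_0,f_0}$ so that $C(p)(p-p_0)>0$ for all $p\ne p_0$ near $p_0$. Note that $|C|\le1$ on $[0,1]$.

Given a database $D'$ that realizes $w$, we can call the oracle on $(D_0\sqcup G\sqcup D',f_0)$. By (1) and (2), one answer implies $\int_0^1CUw\ge0$, and the other implies $\int_0^1CUw\le0$. We call $w$ *high* or *low* accordingly.

Put $\alpha=p^u(1-p)^v$, $\kappa=t^{v-u}$ and $\gamma=1/(1+t^d)$, all viewed as functions of $p$. Then

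$$\Gamma_j=\alpha A^j(1+\kappa\gamma^j),$$

and $0<\gamma<1$ and $\gamma'<0$ on $(0,1)$. Choose an integer $\mu$ with $\rho:=\gamma(p_0)^\mu\le1/100$. Let $\psi=\gamma^\mu$ and $\phi_j=\kappa\psi^{j+j_0}$, so that

$$\phi_j'=\psi^{j+j_0}\big(\kappa'+(j+j_0)\kappa\psi'/\psi\big).$$

Choose a small closed interval $I\subset(0,1)$ with rational endpoints and with $p_0$ in its interior, and then a large integer $j_0$. We can ensure that $p_0$ is the only root of $C$ in $I$ and that, on $I$ and for all $j\ge1$,

$$\phi_j'<0,\qquad \frac{\phi_{j+1}}{\phi_j},\ \frac{\phi_{j+1}'}{\phi_j'}\in[0.9\rho,\,1.1\rho].\tag{3}$$

Let $g_0=(1-p)/p$ and $g_j=1+\phi_j$ for $j\ge1$. These functions are positive and decreasing on $I$. For $j\ge2$, put $M_j=\lceil1/(0.9\rho)\rceil\le1.2/\rho$. Let $M_1$ be a sufficiently large constant integer. Taking logarithmic derivatives and using (3), we get

$$g_j^{M_j}/g_{j-1}\text{ is nonincreasing on }I\qquad(j\ge1).\tag{4}$$

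**Step 2: Concentrating the integral.** Let $J=n^2$ and $K=n^5$. Call a function *legal* if it has the form $\prod_{j=1}^{3J}g_j^{m_j}$ with integers $-1\le m_j\le2M_j$. By (3), all legal functions lie between two positive constants on $I$. Define

$$W=\prod_{j=1}^{3J}\big(\alpha A^{\mu(j+j_0)}\big)^{2M_j+1}g_j.$$

For every legal $g$, the function $Wg$ is a product of polynomials of the forms $\alpha A^i$ and $\Gamma_i$. So it is realized by a database with $O(J^2)$ endogenous facts that can be built in polynomial time. In particular, $0\le Wg\le1$ on $[0,1]$.

A nonzero polynomial realized with $m$ endogenous facts is a sum of terms $p^i(1-p)^{m-i}$. On $I$, it is therefore at least $2^{-O(m)}$, and its logarithmic derivative is $O(m)$ in absolute value.

Let $\beta_\ell=p^\ell(1-p)^{K-\ell}$, which is realizable. The probability density on $[0,1]$ proportional to $\beta_\ell$ is $(K+1)\binom K\ell\beta_\ell$. By Hoeffding's inequality, for every fixed $\xi>0$ it gives mass at most

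$$(K+1)e^{-2\xi^2K}=2^{-\Omega(K)}\tag{5}$$

to the points at distance more than $\xi$ from $\ell/K$.

Fix rationals $p_-<p_0<p_+$ in the interior of $I$, and put $\ell_\pm=\lfloor p_\pm K\rfloor$. If $U\ne0$, then $UW\ge2^{-O(J^2)}$ on $I$. Since $J^2=o(K)$, the bound (5) shows that $W\beta_{\ell_-}$ is low and $W\beta_{\ell_+}$ is high. If $U=0$, the two answers coincide. This decides whether $U=0$.

Assume from now on that $U\ne0$. By scanning, find $\ell\in(\ell_-,\ell_+]$ such that $W\beta_\ell$ is high and $W\beta_{\ell-1}=W\beta_\ell g_0$ is low. Let $\nu$ be the probability measure on $I$ with density proportional to $W\beta_\ell$. The logarithmic derivative of this density is $O(K)$. The density thus stays within a constant factor of its maximum on an interval of length $\Omega(1/K)$, so

$$\text{the density of }\nu\text{ is }O(K).\tag{6}$$

Write

$$\langle F\rangle=\int_ICF\,d\nu,\qquad \Phi(g)=\langle Ug\rangle/g(p_0),\qquad \delta=(1.1\rho)^{3J}.$$

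Let $g$ be legal or equal to $g_0$. By (5), the part of $\int_0^1CUW\beta_\ell g$ outside $I$, divided by $\int_IW\beta_\ell$, has absolute value at most $2^{O(J^2)-\Omega(K)}$. For $g=g_0$, we apply (5) to $\beta_{\ell-1}$, whose integral is within a constant factor of that of $\beta_\ell$. Since $\delta=2^{-O(J)}$, we conclude that

$$W\beta_\ell g\text{ high}\ \Rightarrow\ \Phi(g)\ge-\delta,\qquad W\beta_\ell g\text{ low}\ \Rightarrow\ \Phi(g)\le\delta.\tag{7}$$

**Step 3: Balancing.** If $g$ and $h$ are positive on $I$ and $h$ is nonincreasing, then $C\cdot(h-h(p_0))\le0$ on $I$. Hence

$$\Phi(gh)\le\Phi(g).\tag{8}$$

For a tolerance $\eta\ge\delta$, say that $g$ is *balanced at level $j$* if $\Phi(g)\ge-\eta$ and $\Phi(gg_j)\le\eta$.

Suppose that $g$ is balanced at level $j-1$. By (4) and (8), $\Phi(gg_j^{M_j})\le\eta$. Let $m$ be the largest element of $\{1,\dots,M_j-1\}$ for which $W\beta_\ell gg_j^m$ is high, or $0$ if there is none. By (7), $gg_j^m$ is balanced at level $j$, with the same tolerance. A legal function $g$ that is balanced at level $3J$ satisfies $|\Phi(g)|\le\eta+O(\delta)$, because $g_{3J}=1+O(\delta)$ on $I$.

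By the choice of $\ell$, the function $1$ is balanced at level $0$ with tolerance $\delta$. Running the procedure up to level $3J$ gives a function $g^*$ with $|\Phi(g^*)|=O(\delta)$.

For each $J\le i<2J$, the function $g^*/g_i$ is balanced at level $i$ with tolerance $O(\delta)$, by (8). Running the procedure from there gives

$$g^{(i)}=g^*g_i^{-1}\prod_{j=i+1}^{3J}g_j^{m_{ij}},\qquad0\le m_{ij}\le1.2/\rho.$$

All the functions used in these oracle calls are legal. Let $\mathcal G$ consist of $g^*$ and the functions $g^{(i)}$. We have $|\langle Ug\rangle|=O(\delta)$ for every $g\in\mathcal G$.

**Step 4: Solving the equations.** Among the polynomials

$$V=\sum_{k=0}^n\lambda_kp^k(1-p)^{n-k},\qquad\lambda_k\ge0,\quad\sum_k\lambda_k=1,$$

find one that minimizes $\max_{g\in\mathcal G}|\langle Vg\rangle|$. This is a linear program. Its coefficients are ratios of integrals of known integer polynomials over $I$, so they are rationals computable in polynomial time. Since $U/N$ is feasible, the optimum satisfies $|\langle Vg\rangle|=O(\delta)$ for every $g\in\mathcal G$.

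It remains to show that $\lambda_k$ is close enough to $N_k/N$ to determine it.

**Step 5: Comparing $V$ with $U$.** For $1\le j\le3J$, let

$$a_j=\langle Ug^*(\phi_j(p_0)-\phi_j)\rangle,\qquad b_j=\langle Vg^*(\phi_j(p_0)-\phi_j)\rangle.$$

Both integrands, including the factor $C$, are nonnegative. Integrating the derivative bounds in (3) from $p_0$ gives

$$0.9\rho\,a_j\le a_{j+1}\le1.1\rho\,a_j.\tag{9}$$

By (6), at least half the mass of $\nu$ lies at distance $\Omega(1/K)$ from $p_0$. There, $C\cdot(\phi_1(p_0)-\phi_1)\ge K^{-O(1)}$. Since $U\ge2^{-O(n)}$ on $I$, it follows that $a_1\ge2^{-O(n)}$. Also $V/U\le2^{O(n)}$ on $I$. Thus

$$a_j\ge2^{-O(n)}(0.9\rho)^j,\qquad0\le r_j:=b_j/a_j\le2^{O(n)}.\tag{10}$$

Fix $J\le i<2J$. By (3), on $I$ we have

$$g^{(i)}/g^*=1-\phi_i+\sum_{j>i}m_{ij}\phi_j+O\big((1.1\rho)^{2i}\big).$$

Substitute this into $\langle Ug^{(i)}\rangle=O(\delta)$ and use $\langle Ug^*\rangle=O(\delta)$. Do the same for $V$. We obtain

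$$a_i=\sum_{j>i}m_{ij}a_j+O(\varepsilon_i),\qquad b_i=\sum_{j>i}m_{ij}b_j+O(\varepsilon_i),\tag{11}$$

where $\varepsilon_i=\delta+(1.1\rho)^{2i}$. By (10),

$$\varepsilon_i/a_i\le2^{O(n)}(1.7\rho)^J\le2^{O(n)-J}.$$

For $s<3J$, put $e_s=r_{s+1}-r_s$. For $s\ge i$, put $\pi_{is}=\sum_{j>s}m_{ij}a_j/a_i$. Subtract $r_i$ times the first equation of (11) from the second, and divide by $a_i$:

$$\Big|\sum_{s\ge i}\pi_{is}e_s\Big|=\Big|\sum_{j>i}m_{ij}\frac{a_j}{a_i}(r_j-r_i)\Big|\le2^{O(n)-J}.$$

The first equation of (11) gives $\pi_{ii}\ge1/2$. From (9) and $m_{ij}\le1.2/\rho$ we get $\pi_{is}\le2(1.1\rho)^{s-i}$. Hence there is $\Lambda=2^{O(n)}$ such that $|e_s|\le\Lambda$ for all $s$, and

$$|e_i|\le\tfrac12\Lambda2^{-J}+4\sum_{s>i}(1.1\rho)^{s-i}|e_s|\qquad(J\le i<2J).$$

We claim that $|e_i|\le\Lambda2^{i-2J}$ for $J\le i<3J$. This is immediate for $i\ge2J$. For smaller $i$ it follows by downward induction, since $2^{-J}\le2^{i-2J}$ and $4\sum_{m\ge1}(2.2\rho)^m<1/2$. Summing these bounds gives

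$$|r_j-r_J|\le2^{O(n)-J}\qquad(J\le j\le J+n+1).$$

Let $P=V-r_JU$, a polynomial of degree at most $n$. We have

$$\langle Pg^*\phi_j\rangle=\phi_j(p_0)\langle Pg^*\rangle-(r_j-r_J)a_j.$$

Here $|\langle Pg^*\rangle|\le2^{O(n)}\delta$, and $a_j=O((1.1\rho)^j)$. Therefore

$$|\langle Pg^*\phi_j\rangle|\le2^{O(n)-J}(1.1\rho)^J\qquad(J\le j\le J+n+1).\tag{12}$$

**Step 6: Rounding.** Let $\|P\|$ be the maximum of $|P|$ on the complex unit disk. We show that $\|P\|\le2^{-J/2}$. Assume that $P\ne0$.

Let $p_1,\dots,p_m$ be the points inside $I$ where $CP$ changes sign, so that $m\le n+1$. Put $Q=\prod_{i=1}^m(\psi-\psi(p_i))$. Since $\psi$ is strictly monotone, $CPQ$ does not change sign on $I$. Moreover, $Q\phi_J$ is a linear combination of $\phi_J,\dots,\phi_{J+m}$ whose coefficients have total absolute value at most $2^m$. Using (12) and $g^*\phi_J=\Omega((0.9\rho)^J)$ on $I$, we get

$$\int_I|CPQ|\,d\nu\le2^{O(n)}(11/18)^J.\tag{13}$$

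By (6), there is $\omega=\Theta(1/(nK))$ such that, on a set of $\nu$-measure at least $1/2$, the point $p$ is at distance at least $\omega$ from $p_0$ and from every complex root of $P$. At such a point:

- $|C(p)|\ge\omega^{O(1)}$, since $C$ is fixed and $p_0$ is its only root in $I$.
- $|Q(p)|\ge\omega^{O(n)}$, since $|\psi'|$ is bounded away from zero on $I$.
- $|P(p)|\ge\omega^{O(n)}\|P\|$, since $|z-\zeta|\le(1+2/\omega)|p-\zeta|$ for every root $\zeta$ and every $|z|\le1$.

Together with (13) and $J=n^2$, this yields

$$\|P\|\le2^{O(n\log n)}(11/18)^J\le2^{-J/2}.$$

By Cauchy's estimate, the monomial coefficients of $P$ are at most $\|P\|$ in absolute value. Since $p^i=\sum_{k\ge i}\binom{n-i}{k-i}p^k(1-p)^{n-k}$, it follows that

$$|\lambda_k-r_JN_k|\le(n+1)2^n\|P\|\le2^{-J/3}.$$

Summing over $k$ gives $|1-r_JN|\le(n+1)2^{-J/3}$, and so

$$|\lambda_k-N_k/N|\le(n+2)2^{-J/3}<2^{-2n-1}.$$

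Distinct fractions with denominators at most $2^n$ differ by at least $2^{-2n}$. Thus $N_k/N$ is the unique such fraction within $2^{-2n-1}$ of $\lambda_k$, and the continued fraction algorithm finds it in polynomial time. ∎
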